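\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}

\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\sgn}{sgn}

\title{Decentralized Ranking Aggregation with Short Messages:\\ Optimal Accuracy and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can agree on a ranking of $n$ alternatives by embedding each ballot in $\R^d$, averaging by gossip, and decoding the average. Borda's rule does this with $d=n$. Copeland's rule, which respects clear majorities and resists contamination, uses $d=\binom n2$. We determine, up to logarithmic factors, the best accuracy available between these message sizes, over all embeddings and all decoders. On electorates with transitive majorities, the optimal worst-case Kendall-$\tau$ error is of order $n^3/d$, even if every majority has a margin of order at least $1/\log^4 n$. On arbitrary electorates, the optimal excess Kemeny risk is of order $n^{5/2}/\sqrt d$. Averaging $d$ fixed pairwise comparisons attains both rates. We also show that finding the winner takes $d=\Omega(n^2)$ even when one ranking is supported by $99\%$ of the voters on every pair. The quadratic cost of Copeland gossip is therefore unavoidable for any averaging rule with the same guarantees.
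\end{abstract}

\section{Introduction}

\textit{Ranking aggregation} is the task of turning many individual rankings into a collective one. Most classical voting rules perform it in two steps: they add up one vector per ballot, and they read the outcome from the total \cite{xia08}. This structure lets an election be tallied by precincts, or by secure aggregation in federated learning \cite{sima}. Le Caillec, van Elst, Colin and Cl\'emen\c con \cite{source} used it to remove the central authority altogether. In their framework each node embeds its ballot through a map $\phi$, the network averages these vectors by gossip \cite{boyd}, and each node applies a decoder $\psi$. The dimension $d$ of the embedding is the length of every message.

Their work singles out two goals, robustness and low communication, and its two main examples each favor one of them. Borda's rule sends $n$ numbers, but it can overrule very large majorities. Copeland's rule returns the majority ranking whenever there is one, and keeps returning it until the corrupted fraction reaches the smallest majority margin. It sends $\binom n2$ numbers, a cost that \cite{source} lists among its limitations. Can a better embedding offer the guarantees of Copeland at a cost close to that of Borda?

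There are reasons to hope so. The answer has only $O(n\log n)$ bits, clear majorities leave room for approximation, and $\phi$ may be any function of the ballot, such as a sketch, a code or a learned feature map. We prove that this freedom brings almost nothing in the worst case.

\paragraph{Contributions.}
\textit{(i)} We show that the best Kendall-$\tau$ distance to the majority ranking achievable in dimension $d$ is $n^3/d$, up to a factor $O(\log n)$ (Theorem~\ref{thm:kendall}).
\textit{(ii)} We show that the best excess Kemeny risk is $n^{5/2}/\sqrt d$, up to logarithmic factors (Theorem~\ref{thm:kemeny}).
\textit{(iii)} We prove that quadratic dimension is needed to find the winner under any fixed supermajority (Theorem~\ref{thm:winner}).
\textit{(iv)} We locate the scale at which a rule of dimension $d$ can match the breakdown function of Copeland's rule (Corollary~\ref{cor:break}).
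The lower bounds are the new part. The matching algorithm rests on a standard sampling argument.

\paragraph{Other related work.}
Conitzer and Sandholm \cite{conitzer} bound the communication needed to compute common voting rules exactly. Compilation complexity \cite{chevaleyre,xia10} gives quadratic lower bounds for summarizing part of an electorate under rules such as Copeland's. Those bounds exploit close contests, whereas Theorems~\ref{thm:kendall} and~\ref{thm:winner} exclude them. Sima, Rana and Milenkovic \cite{sima} obtain near-linear messages under a Mallows model.

The rate $n^3/d$ is familiar when the only information consists of $d$ pairwise comparisons, as in one-round approximate sorting \cite{alonazar} and noisy sorting \cite{mao}. For tournaments given as a stream of edges, Chakrabarti et al.\ \cite{cgmv} find $(1+\varepsilon)$-optimal rankings in space $\tilde O(n/\varepsilon^2)$ by a union bound over rankings, and Ghosh and Kuchlous \cite{ghosh} prove a space lower bound of order $\min\{n^2,n/\sqrt\varepsilon\}$. The lower bounds in these works do not cover arbitrary functions of whole ballots. Mathematically, our question is closer to approximate rank \cite{alon,alsv}; see Remark~\ref{rem:rank}.

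\section{Background and preliminaries}

We write $[n]=\{1,\dots,n\}$ and $M=\binom n2$, with $n\ge2$. A ranking is a permutation $\sigma\in\Sn$, where $\sigma(i)$ is the rank of alternative $i$. The letters $c,C$ denote positive absolute constants whose values may change. We write $|\cdot|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

\paragraph{Ranking consensus.}
For $i\neq j$, let $\kappa(\sigma)_{ij}=\mathbb I\{\sigma(i)<\sigma(j)\}-\frac12$. With inner products taken over the pairs $i<j$, the Kendall-$\tau$ distance is $d_\tau(\rho,\sigma)=M/2-2\langle\kappa(\rho),\kappa(\sigma)\rangle$. A \emph{profile} is a probability distribution $P$ on $\Sn$. An \emph{electorate} is a finite list of ballots, and we use the same letter for it and for its empirical profile. The Kemeny risk and the excess risk of a ranking $\rho$ are
\begin{equation}\label{eq:risk}
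L_P(\rho)=\E_{\Sigma\sim P}\,d_\tau(\rho,\Sigma)=\frac M2-2\langle\E_P\kappa,\kappa(\rho)\rangle,
\qquad \Delta L_P(\rho)=L_P(\rho)-\min_\sigma L_P(\sigma).
\end{equation}

\begin{definition}[Decisive profile]
For $\gamma>0$, a profile $P$ is \emph{$\gamma$-decisive} if there is a ranking $\sigma_P$ such that $\E_P\kappa_{ij}\ge\gamma$ whenever $\sigma_P(i)<\sigma_P(j)$.
\end{definition}

Every comparison made by $\sigma_P$ is then supported by a fraction at least $\frac12+\gamma$ of the voters. The ranking $\sigma_P$ is both the Copeland and the Kemeny consensus, and it remains so if a fraction smaller than $\gamma$ of the ballots is replaced.

\paragraph{Averaging rules and gossip.}
We use the $(\phi,\psi)$-rules of \cite{source}, with the final sorting step included in $\psi$.

\begin{definition}[Averaging rule]
A \emph{rule of dimension $d$} is a pair of arbitrary maps $\phi:\Sn\to\R^d$ and $\psi:\R^d\to\Sn$. Its set of \emph{outcomes} $\Out(P)$ consists of the rankings that $\psi$ takes as a value in every neighborhood of $\E_P\phi$.
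\end{definition}

If $\psi$ is locally ranking-stable at $\E_P\phi$, as assumed in \cite{source}, the only outcome is $\psi(\E_P\phi)$. Neighborhoods appear because gossip computes the average only approximately. They also prevent a rule from storing a whole electorate in one real number of infinite precision. We judge a rule by
\begin{align*}
\Err_\gamma(\phi,\psi)&=\sup\{d_\tau(\rho,\sigma_P):\ P\text{ a $\gamma$-decisive electorate},\ \rho\in\Out(P)\},\\
\Exc(\phi,\psi)&=\sup\{\Delta L_P(\rho):\ P\text{ an electorate},\ \rho\in\Out(P)\}.
\end{align*}

In randomized gossip, $N$ voters sit on a connected graph and voter $v$ starts from $\mathbf x_v(0)=\phi(\sigma_v)$. At each step a random edge is drawn and its endpoints average their states. If $\lambda$ is the second smallest eigenvalue of the Laplacian weighted by the edge probabilities, then \cite{boyd}
\begin{equation}\label{eq:gossip}
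\E\sum_v|\mathbf x_v(t)-\E_P\phi|^2\le e^{-\lambda t/2}\sum_v|\mathbf x_v(0)-\E_P\phi|^2 .
\end{equation}

\section{Optimal accuracy for a given message size}

We first describe the benchmark, and then state that no rule improves on it substantially. All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Sampled-pairs gossip.}
Algorithm~\ref{alg} keeps $d$ coordinates of Copeland's embedding. The pairs are drawn once and may be published before the ballots are cast.

\begin{algorithm}[ht]
\caption{Sampled-Pairs Gossip.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Init:} Draw pairs $e_1,\dots,e_d$ independently and uniformly. Voter $v$ sets $\mathbf x_v=(\kappa(\sigma_v)_{e_s})_{s\le d}$.
\STATE Run $t$ steps of randomized gossip.
\STATE \textbf{Output:} Voter $v$ returns the first ranking $\rho$, in a fixed order, that maximizes $\sum_s x_{v,s}\,\kappa(\rho)_{e_s}$.
\end{algorithmic}
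\end{algorithm}

\begin{proposition}\label{prop:upper}
With probability at least $1-3n^{-2n}$ over the pairs, the rule of Algorithm~\ref{alg} satisfies the following for all profiles $P$ and all $\mathbf y$ with $\|\mathbf y-\E_P\phi\|_\infty<r$.
\begin{enumerate}
\item If $P$ is $\gamma$-decisive and $r\le\gamma$, then $\psi(\mathbf y)$ depends only on $\sigma_P$, and $d_\tau(\psi(\mathbf y),\sigma_P)\le 2n^3\log n/d$.
\item In all cases, $\Delta L_P(\psi(\mathbf y))\le n^{5/2}\sqrt{2\log n/d}+n^2r$.
\end{enumerate}
After $t$ steps, all nodes have precision $r$ except with probability at most $Nd\,e^{-\lambda t/2}/(4r^2)$.
\end{proposition}

In the first case, the maximizers are the topological orders of a graph with at most $d$ edges, so one can be found in linear time.

\paragraph{Recovering the majority ranking.}
Our main result matches the first guarantee.

\begin{theorem}\label{thm:kendall}
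There are absolute constants $c_0,c>0$ such that, for $n\le d\le c_0n^2$ and $0<\gamma\le\gamma_n:=c/\log^4n$,
\[
c\,\frac{n^3}{d}\ \le\ \inf_{(\phi,\psi)}\Err_\gamma(\phi,\psi)\ \le\ 2\,\frac{n^3\log n}{d},
\]
where the infimum is over all rules of dimension $d$.
\end{theorem}

Thus every rule with messages of Borda's size misorders a constant fraction of all pairs on some $\gamma_n$-decisive electorate. Reducing the error to $nk$ discordant pairs requires messages of size $\Omega(n^2/k)$.

\paragraph{Approximating the Kemeny consensus.}
Without transitivity there is no majority ranking to recover, and the natural criterion is the excess risk.

\begin{theorem}\label{thm:kemeny}
For $n\le d\le c_0n^2$, over all rules of dimension $d$,
\[
\frac{c}{\log^4n}\,\frac{n^{5/2}}{\sqrt d}\ \le\ \inf_{(\phi,\psi)}\Exc(\phi,\psi)\ \le\ \sqrt{2\log n}\,\frac{n^{5/2}}{\sqrt d}.
\]
\end{theorem}

Both lower bounds come from two profiles with the same mean embedding and opposite majorities on many pairs. A dimension count gives no control over the margins of such profiles, so we proceed in three steps. First, Pisier's inequality replaces $\phi$, at a logarithmic cost, by a linear map acting on a matrix of pairwise margins. Second, a scaling argument corrects a random pattern of margins so that it lies in the kernel of this map, and spreads the correction evenly. Third, a contraction inequality for Gaussian rank-one matrices shows that a small mass of ballots realizes the correction.

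\begin{remark}[Approximate rank of the Kendall kernel]\label{rem:rank}
Suppose that a matrix of rank $d$ approximates the Kendall kernel $1-2d_\tau(\rho,\sigma)/M$ \cite{jiao} entrywise within $\varepsilon$. Factoring it and minimizing the approximate risk gives a rule of dimension $d$ with $\Exc\le\varepsilon M$. For $\varepsilon\le c/\log^4n$, Theorem~\ref{thm:kemeny}, applied in dimension $\max\{d,n\}$, gives $d\ge c\min\{n^2,\,n/(\varepsilon^2\log^8n)\}$. Sampling pairs achieves rank $O(n\log n/\varepsilon^2)$.
\end{remark}

\paragraph{Finding the winner.}
The margin $\gamma_n$ tends to zero, although slowly. For exact recovery, quadratic dimension is needed at every fixed margin below $\frac12$, even if only the top alternative is wanted.

\begin{theorem}\label{thm:winner}
Let $0<\eta<\frac12$ and $d\le\eta^5M/50$. For every rule of dimension $d$, there are a $(\frac12-\eta)$-decisive electorate $P$ and an outcome $\rho\in\Out(P)$ whose top alternative differs from that of $\sigma_P$.
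\end{theorem}

\begin{remark}[Size of the electorate]
By Carath\'eodory's theorem, the two profiles behind each lower bound can be supported on at most $n^2$ rankings each, without changing $\E\phi$ or $\E\kappa$. Rounding gives two electorates of $N$ voters whose margins move by at most $n^2/N$, and whose mean embeddings differ by at most $2n^2\max_\sigma|\phi(\sigma)|/N$. Polynomially many voters therefore defeat any rule whose stability radius is an inverse-polynomial fraction of $\max_\sigma|\phi(\sigma)|$.
\end{remark}

\section{Robustness guarantees and breakdown functions}

Following \cite{goibert,source}, let $\varepsilon^\star_P(\delta)$ be the smallest fraction of the ballots of $P$ whose replacement moves the output $\psi(\E_P\phi)$ by at least $\delta$ in Kendall-$\tau$ distance. On a $\gamma$-decisive electorate, Copeland's rule has $\varepsilon^\star_P(\delta)\ge\gamma$ for all $\delta>0$. A constant rule never breaks down, so some requirement is needed. We ask only that the rule be \emph{unanimous}, meaning that $\psi(\phi(\sigma))=\sigma$ for all $\sigma$.

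\begin{corollary}\label{cor:break}
Consider unanimous rules whose embedding takes rational values.
\begin{enumerate}
\item If $0<\eta<\frac12$ and $d\le\eta^5M/50$, every such rule of dimension $d$ has a $(\frac12-\eta)$-decisive electorate in which changing one ballot changes the winner.
\item If $n\le d\le c_0n^2$ and $0<\beta\le1$, every such rule of dimension $d$ has a $\gamma_n$-decisive electorate $P$ with $\varepsilon^\star_P(c\beta n^3/d)\le\beta$.
\item For every $d\ge1$, some such rule of dimension $d+n$ has $\varepsilon^\star_P(\delta)\ge\gamma$ for all $\gamma>0$, all $\gamma$-decisive electorates $P$ and all $\delta>4n^3\log n/d$.
\end{enumerate}
\end{corollary}

Taking $\beta=\gamma_n/2$ identifies a threshold. Up to logarithmic factors, a rule of dimension $d$ can match Copeland's breakdown guarantee for displacements above $n^3/d$, and cannot match it for displacements below $n^3/d$.

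\section{Conclusion and perspectives}

In the worst case and up to logarithmic factors, the average of $d$ arbitrary statistics of the ballots is no more useful for consensus than the average of $d$ pairwise comparisons.

\paragraph{Limitations.}
The lower bounds concern a single averaging phase, and the hard electorate depends on the embedding. They do not apply to protocols that choose later embeddings from earlier averages, to protocols that circulate a random sample of whole ballots, or to guarantees under a statistical model. The constants are small and have not been optimized, so the results describe growth in $n$. Outside decisive profiles, the decoder of Algorithm~\ref{alg} is not claimed to be efficient.

\paragraph{Perspectives.}
We do not know whether Theorem~\ref{thm:kendall} holds with a margin independent of $n$. It would also be useful to determine how the trade-off changes with a fixed number of adaptive phases.

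\appendix
\section*{Outline of the supplementary material}
Appendix~\ref{app:tools} states the three published inequalities that the lower bounds use. Appendix~\ref{app:tensor} proves the contraction and scaling lemmas. Appendix~\ref{app:hidden} constructs majorities that a given embedding cannot detect. Appendix~\ref{app:proofs} deduces the results of the main text.

\section{Preliminaries on Gaussian vectors and random matrices}\label{app:tools}

Throughout, $m\ge2$, the vectors $g,g'$ are independent standard Gaussians in $\R^m$, and $u\otimes v=uv^\top$.

\begin{fact}[Pisier's inequality; {\cite[Theorem 2.5]{pisier}} with John's theorem]\label{fact:pisier}
Let $X$ be a normed space of dimension $s$, and let $f:\R^m\to X$ be square integrable for the Gaussian measure. Its linear part $f_1(x)=\sum_ix_i\,\E[g_if(g)]$ satisfies
\[(\E\|f_1(g)\|_X^2)^{1/2}\le C\log(1+s)\,(\E\|f(g)\|_X^2)^{1/2}.\]
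\end{fact}

\begin{fact}[Noncommutative Khintchine inequality; {\cite[Section 4.1]{tropp}}]\label{fact:nck}
For $s\times s'$ matrices $C_r$ and independent standard Gaussians $\xi_r$,
\[
\E\Big\|\sum_r\xi_rC_r\Big\|_\op^2\le C\log(s+s')\max\Big\{\Big\|\sum_rC_rC_r^\top\Big\|_\op,\Big\|\sum_rC_r^\top C_r\Big\|_\op\Big\}.
\]
The two terms in the maximum are the squared operator norms of the horizontal and vertical concatenations of the $C_r$.
\end{fact}

\begin{fact}[Matrix Chernoff bound; {\cite[Section 5.1]{tropp}}]\label{fact:chernoff}
Let $X_r$ be independent positive semidefinite $m\times m$ matrices with $\|X_r\|_\op\le L$. If $t\ge6\|\sum_r\E X_r\|_\op$, then $\mathbb P(\|\sum_rX_r\|_\op> t)\le m\,2^{-t/L}$.
\end{fact}

\section{Contraction and scaling}\label{app:tensor}

\subsection{A contraction inequality for rank-one matrices}

Let $\|\cdot\|$ be any seminorm on $\R^{m\times m}$, and put $\mu=(\E\|g\otimes g'\|^2)^{1/2}$. For all $m\times m$ matrices $U,V$,
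\begin{equation}\label{eq:contract}
(\E\|Ug\otimes Vg'\|^2)^{1/2}\le\|U\|_\op\|V\|_\op\,\mu .
\end{equation}
Indeed, if $\|U\|_\op\le1$ and $\tilde g$ is an independent copy of $g$, then $Ug+(I-UU^\top)^{1/2}\tilde g$ is standard Gaussian. Jensen's inequality in $\tilde g$, and the same argument for $V$, give \eqref{eq:contract}.

We extend this to linear maps $Z$ on $\R^{m\times m}$, written $Z(H)_{kl}=\sum_{i,j}Z_{ijkl}H_{ij}$. For a subset $S$ of the four index symbols, let $|Z|_S$ be the operator norm of the array $(Z_{ijkl})$ arranged as a matrix, with rows indexed by $S$ and columns by the other symbols. Complementary subsets give the same value.

\begin{lemma}\label{lem:contract}
If $|Z|_i,\ |Z|_j,\ |Z|_k,\ |Z|_l$ and $|Z|_{ij}$ are all at most $\Delta$, then $\E\|Z(g\otimes g')\|\le C\Delta\mu\log m$.
\end{lemma}

\begin{proof}
Assume $\Delta>0$. No bound on $|Z|_{il}$ is available, so we take the singular value decomposition of that arrangement:
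\[
Z_{ijkl}=\sum_r\lambda_r(U_r)_{il}(V_r)_{kj},\qquad\text{that is,}\qquad Z(H)=\sum_r\lambda_rV_rH^\top U_r .
\]
The families $(U_r)$ and $(V_r)$ are orthonormal for the Frobenius product. Hence $|Z|_i^2,|Z|_l^2,|Z|_k^2,|Z|_j^2$ are the operator norms of
\begin{equation}\label{eq:four}
\sum_r\lambda_r^2U_rU_r^\top,\qquad\sum_r\lambda_r^2U_r^\top U_r,\qquad\sum_r\lambda_r^2V_rV_r^\top,\qquad\sum_r\lambda_r^2V_r^\top V_r .
\end{equation}
Write $Z=Z'+Z''$, where $Z'$ contains the terms with $\lambda_r>\Delta$. Let $\sum'$ denote summation over these terms.

\emph{Large singular values.} For these terms $\lambda_r\le\lambda_r^2/\Delta$. So the four sums in \eqref{eq:four}, restricted to $\sum'$ and with $\lambda_r$ in place of $\lambda_r^2$, have norm at most $\Delta$. With fresh Gaussians $\xi_r$, set $U=\sum'\xi_r\sqrt{\lambda_r}\,U_r$ and $V=\sum'\xi_r\sqrt{\lambda_r}\,V_r$. Then $Z'(g\otimes g')=\E_\xi[Vg'\otimes U^\top g]$. Jensen's inequality, \eqref{eq:contract} and Fact~\ref{fact:nck} give
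\[
\E\|Z'(g\otimes g')\|\le\mu\,(\E\|U\|_\op^2)^{1/2}(\E\|V\|_\op^2)^{1/2}\le C\Delta\mu\log m .
\]
Moreover $|Z'|_{ij}\le\Delta$, because for all matrices $H,H'$,
\begin{align*}
\langle Z'(H),H'\rangle={\sum}'\lambda_r\langle H^\top U_r,V_r^\top H'\rangle
&\le\Big({\sum}'\lambda_r\|H^\top U_r\|_F^2\Big)^{1/2}\Big({\sum}'\lambda_r\|V_r^\top H'\|_F^2\Big)^{1/2}\\
&\le\Delta\|H\|_F\|H'\|_F .
\end{align*}

\emph{Small singular values.} We have $|Z''|_{il}\le\Delta$ by construction, $|Z''|_j,|Z''|_l\le\Delta$ by \eqref{eq:four}, and $|Z''|_{ij}\le2\Delta$ by the last display. Let $\xi$ be a fresh standard Gaussian vector in $\R^m$, and define a matrix $\Lambda$ by $\Lambda_{lj}=\sum_{i,k}Z''_{ijkl}\,g_i\xi_k$. Then $Z''(g\otimes g')=\E_\xi[\xi\otimes\Lambda g']$.

The matrix $\Lambda$ does not depend on $g'$. Conditionally on $(g,\xi)$, the argument for \eqref{eq:contract} applies to $g'$ alone, and so
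\[
\E\|Z''(g\otimes g')\|\le\E\big[\|\Lambda\|_\op\,\|\xi\otimes g'\|\big]\le\mu\,(\E\|\Lambda\|_\op^2)^{1/2}.
\]
We now iterate Fact~\ref{fact:nck}, as in \cite{hp}. Applied in $\xi$, it yields two matrices that are linear in $g$. One has rows $l$ and columns $(k,j)$, and the other has rows $(k,l)$ and columns $j$. Applied in $g$ to each of them, it adds the index $i$ to the rows or to the columns. Therefore
\[
\E\|\Lambda\|_\op^2\le C\log^2m\ \max\{|Z''|_l,\,|Z''|_{il},\,|Z''|_{kl},\,|Z''|_{ikl}\}^2\le C\Delta^2\log^2m,
\]
since $|Z''|_{kl}=|Z''|_{ij}$ and $|Z''|_{ikl}=|Z''|_j$.
\end{proof}

\subsection{A balanced map into the kernel}

For a symmetric operator $R$ on $\R^{m\times m}$, the partial traces are the matrices $(\tr_2R)_{ik}=\sum_jR_{ijkj}$ and $(\tr_1R)_{jl}=\sum_iR_{ijil}$. Both preserve the semidefinite order. For symmetric matrices $A,B$, let $A\otimes B$ be the operator $H\mapsto AHB$. The next lemma uses a log-determinant potential, as in Forster's transform and operator scaling \cite{forster,gurvits}.

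\begin{lemma}\label{lem:scale}
Let $T:\R^{m\times m}\to\R^d$ be linear and let $D>0$. There are symmetric matrices $0\preceq A,B\preceq I$ and a symmetric operator $0\preceq R\preceq I$ such that $T(A\otimes B)(I-R)=0$ and
\[
\tr(I-A),\ \tr(I-B)\le d/D,\qquad \tr R\le d,\qquad \tr_1R,\ \tr_2R\preceq DI .
\]
\end{lemma}

\begin{proof}
For $\theta>0$, minimize
\[
\log\det\big(\theta I+T(F\otimes F')T^\top\big)-D\log\det F-D\log\det F'
\]
over $0\prec F,F'\preceq I$. The first term is at least $d\log\theta$. The other two are nonnegative, and their sum diverges near singular matrices. So a minimizer exists. Put
\[
A=F^{1/2},\qquad B=F'^{1/2},\qquad Y=T(A\otimes B),\qquad R=Y^\top(\theta I+YY^\top)^{-1}Y .
\]
Then $0\preceq R\preceq I$ and $R$ has rank at most $d$, so $\tr R\le d$.

For a unit vector $u$, replace $F$ by $A(I+tuu^\top)A$. The derivative of the objective at $t=0$ is $u^\top(\tr_2R)u-D$. Small negative $t$ is always feasible, so $\tr_2R\preceq DI$. If $u$ is an eigenvector of $F$ with eigenvalue below $1$, small positive $t$ is feasible too, so $u^\top(\tr_2R)u=D$. Since $\tr_2R$ is positive semidefinite with trace at most $d$, at most $d/D$ eigenvalues of $F$ are below $1$. Thus $\tr(I-A)\le d/D$. The same argument applies to $B$ and $\tr_1R$.

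Finally, $Y(I-R)=\theta(\theta I+YY^\top)^{-1}Y$ has operator norm at most $\sqrt\theta/2$. Let $\theta\to0$ along a sequence on which $(A,B,R)$ converges. All the stated inequalities pass to the limit.
\end{proof}

\section{Majorities that an embedding cannot detect}\label{app:hidden}

Let $n\le d\le c_0n^2$, $m=\lfloor n/2\rfloor$ and $D=\lceil10^6d/m\rceil$. We take $c_0$ small enough that $D\le m/10^5$. In particular $n$ is large and $d\le m^2/10^{11}$. For a signed measure $\nu$ on $\Sn$, write $\nu(f)=\sum_\sigma\nu(\sigma)f(\sigma)$ and $\|\nu\|_1=\sum_\sigma|\nu(\sigma)|$.

\begin{lemma}\label{lem:hidden}
Let $\phi:\Sn\to\R^d$ and $K\in[D]$. There are a signed measure $\nu$, a matrix $E\in\R^{m\times m}$, and at least $K/4$ pairs $(I_s,J_s)$ of subsets of $[m]$ with the following properties.
\begin{enumerate}
\item $\nu(1)=0$, $\nu(\phi)=0$ and $\|\nu\|_1\le C\sqrt{D/K}\,\log^4n$.
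\item The $I_s$ are pairwise disjoint, the $J_s$ are pairwise disjoint, and all have size at least $m/(28K)$.
\item $\|E\|_F^2\le100d/K$, and $\nu(\kappa_{i,m+j})\ge\frac12-|E_{ij}|$ for all $s$ and all $(i,j)\in I_s\times J_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: linearization.} For $x,z\in\{\pm1\}^m$, let $\omega(x,z)$ be the ranking that lists the four groups
\[
\{i:x_i=1\},\qquad\{m+j:z_j=1\},\qquad\{i:x_i=-1\},\qquad\{m+j:z_j=-1\}
\]
in this order, each by increasing index, followed by $n$ if $n$ is odd. Checking the four cases gives
\begin{equation}\label{eq:omega}
\kappa(\omega(x,z))_{i,m+j}=\tfrac14(1+x_i-z_j+x_iz_j).
\end{equation}
Let $\Phi=(1,\phi,\kappa)$, and let $X$ be the span of the vectors $\Phi(\sigma)$. Its dimension is at most $n^2$. Give it the norm $\|u\|_X=\min\{\|\nu\|_1:\nu(\Phi)=u\}$. The function $f(g,g')=\Phi(\omega(\sgn g,\sgn g'))$ takes values in the unit ball of $X$. Define a linear map and a seminorm on $\R^{m\times m}$ by
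\[
\mathcal L(H)=2\pi\,\E\big[(g^\top Hg')f(g,g')\big],\qquad\|H\|=\|\mathcal L(H)\|_X .
\]
The function $(x,z)\mapsto\mathcal L(x\otimes z)/(2\pi)$ on $\R^m\times\R^m$ is obtained from $f$ by taking the linear part in one argument and then in the other. Two applications of Fact~\ref{fact:pisier} give
\begin{equation}\label{eq:mu}
\mu=(\E\|g\otimes g'\|^2)^{1/2}\le C\log^2n .
\end{equation}
The first coordinate of $\mathcal L(H)$ is zero. By \eqref{eq:omega} and $(\E|g_1|)^2=2/\pi$, its coordinate $\kappa_{i,m+j}$ is $H_{ij}$. Let $T(H)\in\R^d$ be its $\phi$-component. Thus every $H\in\ker T$ yields a signed measure with
\begin{equation}\label{eq:nu}
\nu(1)=0,\qquad\nu(\phi)=0,\qquad\nu(\kappa_{i,m+j})=H_{ij},\qquad\|\nu\|_1=\|H\| .
\end{equation}

\emph{Step 2: a random element of the kernel.} Take $A,B,R$ from Lemma~\ref{lem:scale}. Independently of $g,g'$, give each row $i$ a color $a(i)$ and each column $j$ a color $b(j)$, all independent and uniform in $[K]$. Put $\chi_{ij}=\mathbb I\{a(i)=b(j)\}$. Let $G$ be the $m\times K$ matrix with $G_{i,a(i)}=g_i$ and zeros elsewhere, and define $G'$ from $b,g'$ in the same way. Then $(GG'^\top)_{ij}=\chi_{ij}g_ig'_j$. Set
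\[
E=A\,R(GG'^\top)\,B,\qquad H=(AG)(BG')^\top-E=(A\otimes B)(I-R)(GG'^\top).
\]
By Lemma~\ref{lem:scale}, $H\in\ker T$.

\emph{Step 3: the seminorm of $H$.} Let $R^{ij}$ be the matrix $(R_{ijkl})_{k,l}$. We have $R(GG'^\top)=Z(g\otimes g')$, where $Z_{ijkl}=\chi_{ij}R_{ijkl}$. Put $w=D/K\ge1$ and $\ell=\log_2n$. We claim that, with probability at least $0.99$ over the colors, $Z$ satisfies the hypothesis of Lemma~\ref{lem:contract} with $\Delta=6\ell\sqrt w$. Clearly $|Z|_{ij}\le1$.

To bound $|Z|_i$, let $\Gamma_j$ be the Gram matrix $(\langle R^{ij},R^{i'j}\rangle)_{i,i'}$. It is a principal submatrix of $R^2$, so $0\preceq\Gamma_j\preceq I$. Also $\sum_j\Gamma_j=\tr_2R^2\preceq DI$. The number $|Z|_i^2$ is the norm of the matrix with entries $\sum_j\chi_{ij}\chi_{i'j}(\Gamma_j)_{ii'}$. This matrix is block diagonal by color, and its block of color $s$ is a principal submatrix of $\sum_{j:b(j)=s}\Gamma_j$. By Fact~\ref{fact:chernoff}, each of these $K$ sums has norm at most $6w\ell$, except with probability $n^{-5}$.

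To bound $|Z|_k$, let $W_{ij}=R^{ij}(R^{ij})^\top$. Then
\[
0\preceq W_{ij}\preceq I,\qquad \sum_{i,j}W_{ij}=\tr_2R^2\preceq DI,\qquad |Z|_k^2=\Big\|\sum_{i,j}\chi_{ij}W_{ij}\Big\|_\op .
\]
By Fact~\ref{fact:chernoff}, each of the $mK$ sums $\sum_{j:b(j)=s}W_{ij}$ has norm at most $6w\ell$, except with probability $n^{-5}$. Fix $b$ for which all these bounds hold. The $m$ matrices $\sum_j\chi_{ij}W_{ij}$ are then independent, have norm at most $6w\ell$, and have total expectation at most $wI$. A second application of Fact~\ref{fact:chernoff} gives $|Z|_k^2\le36w\ell^2$, except with probability $n^{-5}$.

The quantities $|Z|_j$ and $|Z|_l$ are symmetric to these. The total failure probability is at most $2(K+mK+1)n^{-5}\le0.01$, which proves the claim.

Fix colors as in the claim. By \eqref{eq:contract}, the seminorm $H'\mapsto\|AH'B\|$ has parameter at most $\mu$. Lemma~\ref{lem:contract} therefore gives $\E\|E\|\le C\Delta\mu\log m$. Next, $GG'^\top$ is the average of $G\epsilon\otimes G'\epsilon$ over $\epsilon\in\{\pm1\}^K$, and each of these matrices is distributed as $g\otimes g'$. Hence $\E\|(AG)(BG')^\top\|\le\mu$. By \eqref{eq:mu} and Markov's inequality, with overall probability at least $0.98$,
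\begin{equation}\label{eq:H}
\|H\|\le C\sqrt{D/K}\,\log^4n .
\end{equation}

\emph{Step 4: the entries of $H$.} We have $\E\|E\|_F^2\le\E\sum_{i,j}\chi_{ij}\|R^{ij}\|_F^2=\tr(R^2)/K\le d/K$. So $\|E\|_F^2\le100d/K$ with probability at least $0.99$.

Call a row index $i$ \emph{bad} if row $i$ of $AG-G$ has norm above $\frac15$. Call a column index $j$ bad if row $j$ of $BG'-G'$ does. Since $\E GG^\top=I$,
\[
\E\|AG-G\|_F^2=\|I-A\|_F^2\le\tr(I-A)\le m/10^6,
\]
and likewise for $B$. The expected number of bad indices is at most $50m/10^6$. With probability at least $0.99$ there are at most $m/200$ of them, and then fewer than $K/4$ colors contain more than $m/(28K)$ bad indices.

The number of rows of color $s$ with $g_i\ge1$ is binomial with mean at least $m/(7K)$. By Chebyshev's inequality, it is below $m/(14K)$ with probability at most $28K/m\le28/10^5$. The same holds for columns with $g'_j\ge1$. By Markov's inequality, with probability at least $0.99$, at least $K/2$ colors have both counts at least $m/(14K)$.

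Fix a realization for which these three events and \eqref{eq:H} hold. Let $I_s$ be the set of rows of color $s$ that are not bad and have $g_i\ge1$, and define $J_s$ likewise. For at least $K/4$ colors, both sets have size at least $m/(28K)$. We keep these colors. For $(i,j)\in I_s\times J_s$, the Cauchy--Schwarz inequality gives
\[
\big((AG)(BG')^\top\big)_{ij}\ge g_ig'_j-\frac{g_i+g'_j}{5}-\frac1{25}\ge\frac{14}{25}.
\]
Hence $H_{ij}\ge\frac12-|E_{ij}|$, and the measure in \eqref{eq:nu} has all the required properties.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

Put $\delta=2n^3\log n/d$ and $q=\sqrt{2n\log n/d}$. Two fixed rankings at distance above $\delta$ agree on all sampled pairs with probability at most $e^{-d\delta/M}\le n^{-4n}$. By Hoeffding's inequality, the fraction of sampled pairs on which two fixed rankings $\rho,\sigma$ disagree is within $q$ of $d_\tau(\rho,\sigma)/M$, except with probability $2n^{-4n}$. There are at most $n^{2n}$ pairs of rankings, so with probability at least $1-3n^{-2n}$ neither kind of failure occurs for any of them.

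In case 1, each $y_s$ is nonzero and has the sign of $\kappa(\sigma_P)_{e_s}$. The maximizers are then exactly the rankings that agree with $\sigma_P$ on all sampled pairs. This set depends only on $\sigma_P$, and its members are within $\delta$ of $\sigma_P$.

In case 2, the output minimizes $\frac Md\sum_s(\frac12-2y_s\kappa(\rho)_{e_s})$. Averaging the Hoeffding estimate over $\sigma\sim P$ shows that this quantity is within $M(q+r)$ of $L_P(\rho)$ for every $\rho$. The excess risk is thus at most $2M(q+r)\le n^2(q+r)$.

The last assertion follows from \eqref{eq:gossip} and Markov's inequality, since the sum on the right of \eqref{eq:gossip} is at most $Nd/4$. \qed

\medskip
Letting $r\to0$ gives the upper bounds in Theorems~\ref{thm:kendall} and~\ref{thm:kemeny}.

\subsection{From profiles to electorates}

\begin{lemma}\label{lem:electorate}
Fix a rule, and let $P,Q$ be profiles with $\E_P\phi=\E_Q\phi$. There are electorates $P',Q'$, arbitrarily close to $P,Q$, that have a common outcome. If $\phi$ takes rational values, one can have $\E_{P'}\phi=\E_{Q'}\phi$.
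\end{lemma}

\begin{proof}
After mixing both profiles with the same small multiple of the uniform distribution, we may assume that they have full support. Take a rational profile $P'$ so close to $P$ that $Q+P'-P$ is a profile, and take rational profiles $Q_t$ converging to the latter. Then $\E_{Q_t}\phi\to\E_{P'}\phi$. Some ranking equals $\psi(\E_{Q_t}\phi)$ for infinitely many $t$. It lies in $\Out(P')$ and in $\Out(Q_t)$ for these $t$. If $\phi$ is rational, the pairs of profiles with equal means form a rational polytope, in which rational points are dense.
\end{proof}

Margins and excess risks are continuous in the profile. It therefore suffices to construct profiles, with some slack in the constants.

\subsection{Proof of the lower bound in Theorem~\ref{thm:kendall}}

Let $\nu=\nu^+-\nu^-$ be a nonzero signed measure with $\nu(1)=0$ and $\nu(\phi)=0$. Let $\bar\nu$ be the image of $\frac12(\nu^++\nu^-)$ under reversal of rankings, and put
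\[
P_0=(\nu^++\bar\nu)/\|\nu\|_1,\qquad Q_0=(\nu^-+\bar\nu)/\|\nu\|_1 .
\]
These are profiles. Reversal changes the sign of $\kappa$, so
\begin{equation}\label{eq:PQ}
\E_{P_0}\phi=\E_{Q_0}\phi,\qquad\E_{P_0}\kappa=-\E_{Q_0}\kappa=h:=\frac{\nu(\kappa)}{2\|\nu\|_1},\qquad\|h\|_\infty\le\frac14 .
\end{equation}

Take $\nu$ from Lemma~\ref{lem:hidden} with $K=D$. The sets $I_s$ contain at least $m/112$ rows in total. Delete each row in which $E$ has an entry of absolute value above $\frac14$. This removes at most $1600d/D<m/224$ rows. The set $\mathcal D$ of remaining pairs $(i,m+j)$, with $(i,j)\in I_s\times J_s$ for some $s$, satisfies
\[
|\mathcal D|\ge\frac m{224}\cdot\frac m{28D}\ge c\,\frac{n^3}d .
\]
On $\mathcal D$ we have $\nu(\kappa_{i,m+j})\ge\frac14$. Hence $\nu\ne0$, and $h\ge c/\log^4n$ on $\mathcal D$.

Let $\sigma$ be a ranking in which, for every $s$, the set $I_s$ occupies consecutive positions and is immediately followed by the set $m+J_s$. Let $\sigma'$ be obtained by exchanging these two groups for every $s$, keeping their internal orders. The two rankings disagree exactly on $\mathcal D$. Writing $\delta_\sigma$ for a point mass, set
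\[
P=\tfrac12P_0+\tfrac14(\delta_\sigma+\delta_{\sigma'}),\qquad Q=\tfrac12Q_0+\tfrac14(\delta_\sigma+\delta_{\sigma'}).
\]
These profiles have the same mean embedding. On a pair outside $\mathcal D$, both support the common order of $\sigma$ and $\sigma'$ with margin at least $\frac14-\frac18$. On $\mathcal D$ we have $\E_P\kappa=h/2$ and $\E_Q\kappa=-h/2$. So $P$ and $Q$ are $2\gamma_n$-decisive for a suitable constant in $\gamma_n$, with $\sigma_P=\sigma$ and $\sigma_Q=\sigma'$.

Lemma~\ref{lem:electorate} gives two $\gamma_n$-decisive electorates with majority rankings $\sigma,\sigma'$ and a common outcome. That outcome is at distance at least $|\mathcal D|/2$ from $\sigma$ or from $\sigma'$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:kemeny}}

Apply Lemma~\ref{lem:hidden} with $K=1$. It gives one pair $(I,J)$ with $|I|,|J|\ge m/28\ge40\sqrt d$. By the Cauchy--Schwarz inequality,
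\[
\sum_{(i,j)\in I\times J}\nu(\kappa_{i,m+j})\ge\frac{|I||J|}2-10\sqrt{d\,|I||J|}\ge\frac{|I||J|}4\ge cn^2 .
\]
Define $P_0,Q_0,\sigma,\sigma'$ as in the previous proof, without deleting rows. By \eqref{eq:risk} and \eqref{eq:PQ}, every ranking $\rho$ satisfies
\begin{align*}
\Delta L_{P_0}(\rho)+\Delta L_{Q_0}(\rho)&\ge L_{P_0}(\rho)-L_{P_0}(\sigma)+L_{Q_0}(\rho)-L_{Q_0}(\sigma')\\
&=2\langle h,\kappa(\sigma)-\kappa(\sigma')\rangle=2\sum_{(i,j)\in I\times J}h_{i,m+j}\ \ge\ \frac{cn^2}{\sqrt D\,\log^4n}.
\end{align*}
Since $D\le Cd/n$, Lemma~\ref{lem:electorate} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:winner}}

We hide the two leading alternatives in a small random set of alternatives placed at the top of each ballot. Bessel's inequality then finds a pair that the embedding barely detects, as in statistical query lower bounds \cite{blum}.

Let $k=\lceil2/\eta\rceil$. Then $5\le k\le2.5/\eta$, so the hypothesis gives $d\le2M/k^5$. Give each alternative $i$ a label $x_i\in\{0,\dots,k-1,\infty\}$. Let $\omega(x)$ rank the alternatives by increasing label, with ties broken by index. Under the reference law $\Omega$ the labels are independent, each finite label has probability $k^{-2}$, and $\infty$ has probability $1-1/k$.

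For $i\ne j$, define a law $\Omega_{ij}$ as follows. The label $x_i$ is uniform on $\{0,\dots,k-1\}$, the label $x_j$ is $x_i+1$ modulo $k$, and the other labels are drawn independently as under $\Omega$. Let $\sigma^{ij}$ rank $i$ first, $j$ second, and the others by index. Under $\Omega_{ij}$, the ballot $\omega(x)$ disagrees with $\sigma^{ij}$ on any given pair with probability at most $1/k$. Indeed, for the pair $\{i,j\}$ a disagreement requires $x_i=k-1$. For any other pair, the member ranked lower by $\sigma^{ij}$ lies outside $\{i,j\}$, and a disagreement requires its label to be finite.

The density of $\Omega_{ij}-\Omega_{ji}$ with respect to $\Omega$ is
\[
f_{ij}(x)=k^3\,\mathbb I\{x_i,x_j<\infty\}\,\big(\mathbb I\{x_j\equiv x_i+1\}-\mathbb I\{x_i\equiv x_j+1\}\big),
\]
with congruences modulo $k$. It has conditional mean zero given $x_i$, and also given $x_j$. The $M$ functions $(f_{ij})_{i<j}$ are therefore centered and orthogonal in $L^2(\Omega)$. Each has squared norm $2k^3$.

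Let $\Pi$ be the orthogonal projection onto the span of the centered coordinates of $\phi\circ\omega$. Applying Bessel's inequality to each vector of an orthonormal basis of this span gives $\sum_{i<j}\|\Pi f_{ij}\|_2^2\le2k^3d$. Fix a pair for which $u=\Pi f_{ij}$ satisfies $\|u\|_2^2\le2k^3d/M\le4/k^2$. Since $u$ is centered, its positive and negative parts have the same integral $\alpha\le\|u\|_2/2\le1/k$.

Let $P$ and $Q$ be the images under $\omega$ of the probability measures
\[
\frac{\Omega_{ij}+u^-\,\Omega}{1+\alpha}\qquad\text{and}\qquad\frac{\Omega_{ji}+u^+\,\Omega}{1+\alpha}.
\]
The function $f_{ij}-u$ is orthogonal to the constants and to the range of $\Pi$, so $\E_P\phi=\E_Q\phi$. On every pair, $P$ disagrees with $\sigma^{ij}$ with probability at most
\[
\frac{1/k+\alpha}{1+\alpha}\le\frac2{k+1}<\eta,
\]
and the same holds for $Q$ and $\sigma^{ji}$. By Lemma~\ref{lem:electorate}, two $(\frac12-\eta)$-decisive electorates with winners $i$ and $j$ have a common outcome. Its top alternative is wrong for at least one of them. \qed

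\subsection{Proof of Corollary~\ref{cor:break}}

Since $\phi$ is rational, the two electorates in each of the preceding proofs can be given exactly the same mean embedding. The errors in Theorems~\ref{thm:kendall} and~\ref{thm:winner} are then made by the output $\psi(\E_P\phi)$ itself. Replacing ballots of a decisive electorate $P$ by $\sigma_P$ never lowers a margin. Once all ballots are replaced, a unanimous rule outputs $\sigma_P$.

For assertion 1, start from the electorate of Theorem~\ref{thm:winner} and replace its ballots one at a time. The winner changes at some step.

For assertion 2, start from the electorate of Theorem~\ref{thm:kendall}, and replicate it so that its size is divisible by $s=\lceil1/\beta\rceil\le2/\beta$. Replace its ballots in $s$ groups of equal size. The output moves by at least $cn^3/d$ in total, so one group moves it by at least $c\beta n^3/(2d)$.

For assertion 3, fix pairs for which Proposition~\ref{prop:upper} holds, and append the $n$ ranks to the embedding. When the sampled majorities are strict and acyclic, decode by topological sorting, always choosing an available alternative of smallest average rank. Otherwise decode arbitrarily. This rule is unanimous. If a fraction smaller than $\gamma$ of a $\gamma$-decisive electorate $P$ is replaced, the outputs before and after both agree with $\sigma_P$ on all sampled pairs. By the proof of Proposition~\ref{prop:upper}, each is within $2n^3\log n/d$ of $\sigma_P$, and the triangle inequality concludes. \qed

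\end{document}
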